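# A short proof of stability for compressed distributed adaptive filters

Claude

*Autonomous unpublished manuscript*

## Abstract

Xie and Guo (2020) proved that the compressed consensus normalized least mean squares (NLMS) filter is $L_p$-exponentially stable on a connected undirected network, under a compressed cooperative information condition and for step sizes with $\mu(1+2\nu)\le 1$. For sparse signals and regressors, they also bounded its tracking error under a restricted isometry property and a logarithmic moment condition. Their proof relies on earlier stability theorems for consensus filters and for products of random matrices. We give a short, self-contained proof under the same assumptions. It rests on a scalar inequality, valid on every sample path, for a high power of the norm of a trajectory. The information condition applies to this inequality directly. The resulting decay exponent has order $\min\{\mu,1/p\}$, compared with $\mu/p$ in the original proof. For weakly dependent disturbances we also derive the refined error bound and, under a stronger isometry condition, the reconstruction bound.

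## 1. Introduction

In a distributed adaptive filter, each sensor corrects its estimate of a time-varying parameter with its own measurement and with the estimates of its neighbors (Sayed, 2014). The network can then track a parameter which no single sensor can identify. Regressors produced by feedback are usually neither independent nor stationary. Guo (1994) treated such regressors for one sensor through a conditional information condition, and Xie and Guo (2018) extended this theory to consensus NLMS filters.

Information conditions are hard to meet when the regressors are high-dimensional and sparse. Compressive sensing (CS) (Candès, Romberg, & Tao, 2006) suggests estimating a low-dimensional image of the parameter and decoding it afterwards, as in Xu, de Lamare, and Poor (2015). Xie and Guo (2020) analyzed a consensus filter of this kind. Their main theorem, Theorem 1, gives exponential stability and an $L_p$ bound for the compressed error. Their Theorems 2–4 refine this bound and transfer it to the original signal.

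The proof of that theorem invokes Theorem 4.1 of Xie and Guo (2018) and the proof of Theorem 4.2 of Guo (1994). The stability argument behind these results has three stages:

1. The information condition is transferred to the matrices of the whole network, through a lower bound for the smallest eigenvalue of a Laplacian plus a block-diagonal matrix.
2. The conditional second-moment matrix of a product over a time window is bounded in terms of that eigenvalue.
3. Both stages lose constant factors, so the information condition is shown to survive multiplication by a constant before the windows are combined.

Related analyses still use the eigenvalue bound; see Gan and Liu (2022, Lemma 3.4) and Gan, Chen, and Wang (2026, Lemma 2). The latter paper proves mean-square bounds for a filter with compressed communication, assuming martingale-difference disturbances and a deterministic lower bound on the conditional information. Wang, Li, and Zhang (2019) expand the matrix products instead, assuming decreasing gains and again a deterministic lower bound. Neither of these two results covers the theorem considered here, where the information in a window is random and may vanish.

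In this paper, the three stages are replaced by one deterministic inequality. For a trajectory $x_0,\dots,x_h$ of the homogeneous error equation over one window, we show that
$$\|x_h\|^{2q}\le (1-X)\|x_0\|^{2q}.$$
The scalar $X$ tests the regressors only against the network average of $x_0$. Its conditional mean is therefore at least the number $\lambda_k$ that appears in the information condition. All losses due to the graph, the window length and the step sizes go into the exponent $q$, so the condition is used exactly as it is stated. The inequality itself follows from an energy estimate and one triangle inequality.

Several ingredients are known. Energy estimates over a window are classical (Anderson & Johnson, 1982; Guo, 1994), and the splitting into average and disagreement is standard for consensus filters. The supermartingale and Cauchy–Schwarz step, the elementary logarithmic inequality, and the truncation under a logarithmic moment follow the approach of Guo (1994). Chen and Powell (2012) obtained higher moments from scalar contraction factors for the Kaczmarz algorithm with independent measurements. The summation by parts in Theorem 2 follows Guo and Ljung (1995), and the argument in the Appendix is that of Candès et al. (2006). Our contribution is the pathwise inequality and the shorter proof it allows. None of the cited results is assumed in our proofs.

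Section 2 describes the model and the algorithm. Section 3 contains the theorems and their proofs, and Section 4 concludes. The Appendix treats signal reconstruction.

## 2. Problem formulation

### 2.1. Data model

The setting is that of Xie and Guo (2020). The $n$ sensors are the nodes of an undirected graph $\mathcal G$ with a symmetric stochastic weight matrix $\mathcal A=\{a_{ij}\}$. The edges are the pairs with $a_{ij}>0$. The Laplacian $\mathcal L=I_n-\mathcal A$ satisfies $0\le\mathcal L\le 2I_n$. Its second smallest eigenvalue is denoted by $\ell_2$, with $\ell_2=1$ if $n=1$.

Sensor $i$ observes
$$y_k^i=(\varphi_k^i)^T\theta_k+v_k^i,\qquad \theta_{k+1}=\theta_k+\gamma\omega_{k+1},\qquad k\ge0, \tag{1}$$
where $v_k^i$ is noise and $\gamma\ge0$. The parameter $\theta_k\in\mathbb R^m$ is $s$-sparse, that is, it has at most $s$ non-zero entries. The regressors $\varphi_k^i\in\mathbb R^m$ are $3s$-sparse.

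### 2.2. Compressed consensus adaptive filters

Fix $M\in\mathbb R^{d\times m}$ with $1\le s\le d<m$, and put $\psi_k^i=M\varphi_k^i$ and $\zeta_k=M\theta_k$. Sensor $i$ estimates $\zeta_k$ by
$$\widehat\zeta_{k+1}^i=\widehat\zeta_k^i+\mu\Big\{\frac{\psi_k^i}{1+\|\psi_k^i\|^2}\big[y_k^i-(\psi_k^i)^T\widehat\zeta_k^i\big]-\nu\sum_{l=1}^n a_{li}(\widehat\zeta_k^i-\widehat\zeta_k^l)\Big\}. \tag{2}$$
The step sizes satisfy
$$\mu,\nu\in(0,1),\qquad \mu(1+2\nu)\le1. \tag{3}$$
Given a tolerance $C>0$, the decoded estimate $\widehat\theta_k^i$ is a solution of
$$\min_{\theta\in\mathbb R^m}\|\theta\|_{\ell_1}\quad\text{subject to}\quad\|M\theta-\widehat\zeta_k^i\|\le C. \tag{4}$$

Let $\Theta_k$, $\Omega_k$ and $Z_k$ consist of $n$ stacked copies of $\theta_k$, $\omega_k$ and $\zeta_k$, respectively. With $i$ running from $1$ to $n$, write
$$
\begin{aligned}
&\widehat Z_k=\mathrm{col}\{\widehat\zeta_k^i\},\qquad V_k=\mathrm{col}\{v_k^i\},\qquad R_k=\mathrm{col}\{(\varphi_k^i)^T(I_m-M^TM)\theta_k\},\\
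&\bar L_k=\mathrm{diag}\Big\{\frac{\psi_k^i}{1+\|\psi_k^i\|^2}\Big\},\qquad F_k^i=\frac{\psi_k^i(\psi_k^i)^T}{1+\|\psi_k^i\|^2},\\
&F_k=\mathrm{diag}\{F_k^i\},\qquad G_k=F_k+\nu(\mathcal L\otimes I_d).
\end{aligned}
$$
The $i$th entry of $V_k+R_k$ is $y_k^i-(\psi_k^i)^T\zeta_k$, and $(\mathcal L\otimes I_d)Z_k=0$. Hence the error $\widetilde Z_k=\widehat Z_k-Z_k$ obeys
$$\widetilde Z_{k+1}=(I-\mu G_k)\widetilde Z_k+U_k,\qquad U_k=\mu\bar L_kV_k+\mu\bar L_kR_k-(Z_{k+1}-Z_k). \tag{5}$$

### 2.3. Notations and definitions

We use $\|\cdot\|$ for the Euclidean norm and the induced operator norm, and $\|Y\|_{L_p}=(\mathbb E\|Y\|^p)^{1/p}$. Let $\mathcal F_k=\sigma\{\varphi_j^i,\omega_j,v_{j-1}^i: 1\le i\le n,\ j\le k\}$. The transition matrices of (5) are
$$\Gamma(k,j)=(I-\mu G_{k-1})\cdots(I-\mu G_j),\qquad\Gamma(j,j)=I.$$
Since $0\le F_k<I$, condition (3) gives
$$0\le\mu G_k<I. \tag{6}$$
Thus every $\Gamma(k,j)$ is invertible and has norm at most one.

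**Definition 1.** A random sequence $\{Y_k\}$ is *$L_p$-stable* if $\sup_k\|Y_k\|_{L_p}<\infty$. The sequence $\{I-\mu G_k,\,k\ge1\}$ is *$L_p$-exponentially stable* if there are $B>0$ and $\pi\in[0,1)$ such that $\|\Gamma(k,j)\|_{L_p}\le B\pi^{k-j}$ for all $k>j\ge1$.

**Definition 2.** Let $\delta_t$ be the least $\delta\ge0$ such that
$$(1-\delta)\|x\|^2\le\|Mx\|^2\le(1+\delta)\|x\|^2$$
for every $t$-sparse $x$. If $\delta_t<1$, then $M$ has the *restricted isometry property* (RIP) of order $t$.

## 3. The main results

The following assumptions are those of Xie and Guo (2020).

**Assumption 1.** The graph $\mathcal G$ is connected, so that $\ell_2>0$.

**Assumption 2** (*Compressed cooperative information condition*). There are an integer $h\ge1$ and constants $N\ge1$, $\lambda\in(0,1)$ such that the random variables
$$\lambda_k=\lambda_{\min}\Big\{\mathbb E\Big[\frac1{n(h+1)}\sum_{i=1}^n\sum_{j=kh+1}^{(k+1)h}F_j^i\,\Big|\,\mathcal F_{kh}\Big]\Big\} \tag{7}$$
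satisfy
$$\mathbb E\prod_{k=t}^{t+r-1}(1-\lambda_k)\le N\lambda^r\qquad\text{for all }t,r\ge1. \tag{8}$$

**Remark 1.** The matrix in (7) is positive semidefinite with trace at most $h/(h+1)$. Hence $0\le\lambda_k\le h/(h+1)$ and $\lambda_k\le1/d$. Letting $r\to\infty$ in (8) gives $1-1/d\le\lambda$, that is, $d\le1/(1-\lambda)$.

**Assumption 3.** The matrix $M$ has the RIP of order $4s$. We write $\delta=\delta_{4s}$.

The next statement is Theorem 1 of Xie and Guo (2020), with an explicit rate. Put
$$K=2h+\frac3{\nu\ell_2},\qquad q=\frac{hK}{\mu}>2,\qquad B=\frac1\lambda\sqrt{\frac{nN}{1-\lambda}}.$$

**Theorem 1.** *Let (3) and Assumptions 1 and 2 hold. Let $p\ge1$ and $\bar p=\max\{p,q\}$.*

*(i) The sequence $\{I-\mu G_k\}$ is $L_p$-exponentially stable, with*
$$\|\Gamma(k,j)\|_{L_p}\le B\lambda^{(k-j)/(2h\bar p)},\qquad k\ge j\ge0. \tag{9}$$

*(ii) Suppose also that Assumption 3 holds, that $\|\widehat Z_0\|_{L_p}<\infty$, and that for some $\beta>1$,*
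$$\sigma_p=\sup_k\|\eta_k\log^\beta(e+\eta_k)\|_{L_p}<\infty,$$
*where $\eta_k=\frac{3\delta}{1-\delta}\|\Theta_k\|+\|V_k\|+\gamma(1+\delta)\|\Omega_{k+1}\|$. Then $\{\widetilde Z_k\}$ is $L_p$-stable and*
$$\limsup_{k\to\infty}\|\widehat Z_k-Z_k\|_{L_p}\le c\,\sigma_p\log(e+\sigma_p^{-1}). \tag{10}$$
*The constant $c$ depends only on $\beta,\mu,\nu,p,\mathcal L,N,\lambda,h$. The right side is read as zero if $\sigma_p=0$.*

**Proof.** *Step 1: one window, on every sample path.* Fix $k$ and $x_0\ne0$, and let $x_j=(I-\mu G_{kh+j})x_{j-1}$ for $1\le j\le h$. Write $x_0=u+w$, where $u=\mathrm{col}\{\bar x,\dots,\bar x\}$ and $\bar x\in\mathbb R^d$ is the average of the $n$ blocks of $x_0$. Then $u\perp w$. We claim that
$$\|x_h\|^{2q}\le(1-X)\|x_0\|^{2q},\qquad X=\frac{\sum_{j=1}^h\big(u^TF_{kh+j}u+\|w\|^2\big)}{(h+1)\|x_0\|^2}. \tag{11}$$

By homogeneity we may take $\|x_0\|=1$. We drop $kh$ from the subscripts and put
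$$g_j=(x_{j-1}^TG_jx_{j-1})^{1/2},\qquad D=g_1^2+\dots+g_h^2.$$
By (6) and the definition of $G_j$,
$$\|x_j-x_{j-1}\|^2\le\mu g_j^2,\qquad\|F_j^{1/2}x_{j-1}\|\le g_j,\qquad\nu\ell_2\|w\|^2\le g_1^2. \tag{12}$$
The first inequality gives
$$\|x_j\|^2=\|x_{j-1}\|^2-2\mu g_j^2+\|x_j-x_{j-1}\|^2\le\|x_{j-1}\|^2-\mu g_j^2,$$
and so $\|x_h\|^2\le1-\mu D\le e^{-\mu D}$.

Now apply $F_j^{1/2}$, whose norm is at most one, to $u=x_{j-1}+(x_0-x_{j-1})-w$. By (12),
$$\|F_j^{1/2}u\|\le g_j+(g_1+\dots+g_{j-1})+\|w\|\le\sqrt{hD}+\|w\|.$$
Each summand in (11) is therefore at most $2hD+3\|w\|^2\le KD$, which gives $(h+1)X\le hKD=q\mu D$. Each summand is also at most $\|u\|^2+\|w\|^2=1$, which gives $1-X\ge1/(h+1)$. Consequently
$$-\log(1-X)\le\frac X{1-X}\le(h+1)X\le q\mu D.$$
Thus $\|x_h\|^{2q}\le e^{-q\mu D}\le1-X$, proving (11).

*Step 2: taking expectations.* Fix $t\ge1$ and a deterministic unit vector $z$. For $k\ge t$, the vector $z_k=\Gamma(kh+1,th+1)z$ is non-zero and $\mathcal F_{kh}$-measurable. Use (11) with $x_0=z_k$, so that $x_h=z_{k+1}$. Since $u^TF_ju=\sum_i\bar x^TF_j^i\bar x$ and $\|u\|^2=n\|\bar x\|^2$, (7) and Remark 1 give
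$$\mathbb E[X\mid\mathcal F_{kh}]\ge\frac{\lambda_k\|u\|^2+\frac h{h+1}\|w\|^2}{\|u\|^2+\|w\|^2}\ge\lambda_k.$$
Hence
$$\mathbb E\big[\|z_{k+1}\|^{2q}\mid\mathcal F_{kh}\big]\le(1-\lambda_k)\|z_k\|^{2q}.$$
Let $W_k=\prod_{l=t}^{k-1}(1-\lambda_l)>0$, with $W_t=1$. Dividing by the $\mathcal F_{kh}$-measurable variable $W_{k+1}$ and using induction, we get $\mathbb E[\|z_k\|^{2q}/W_k]\le1$. By $\|z_k\|\le1$, the Cauchy–Schwarz inequality and (8),
$$\mathbb E\|z_k\|^{\bar p}\le\mathbb E\|z_k\|^q\le(\mathbb EW_k)^{1/2}\le(N\lambda^{k-t})^{1/2}.$$
The squared norm of a matrix is at most the sum of the squared norms of its columns. Letting $z$ run over the standard basis and using the triangle inequality in $L_{\bar p/2}$, we obtain
$$\|\Gamma(kh+1,th+1)\|_{L_{\bar p}}\le\sqrt{dn}\,(N\lambda^{k-t})^{1/(2\bar p)}.$$

An arbitrary interval $\{j,\dots,k-1\}$ contains at least $(k-j)/h-2$ consecutive windows $\{lh+1,\dots,(l+1)h\}$ with $l\ge1$. The remaining factors of $\Gamma(k,j)$ have norm at most one. Since $p\le\bar p$ and $\sqrt{dn}\,(N\lambda^{-2})^{1/(2\bar p)}\le B$ by Remark 1, this proves (9).

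*Step 3: the size of the input.* The supports of $\varphi_k^i$ and $\theta_k$ together contain at most $4s$ indices. By the RIP, the corresponding principal submatrix of $I_m-M^TM$ has norm at most $\delta$. Hence
$$|(\varphi_k^i)^T(I_m-M^TM)\theta_k|\le\delta\|\varphi_k^i\|\,\|\theta_k\|\le\frac\delta{1-\delta}\|\psi_k^i\|\,\|\theta_k\|.$$
Also, $\theta_k-\theta_j$ is $2s$-sparse. These two facts give
$$\|\bar L_kR_k\|\le\frac\delta{1-\delta}\|\Theta_k\|,\qquad\|Z_k-Z_j\|\le(1+\delta)\|\Theta_k-\Theta_j\|. \tag{13}$$
As $\|\bar L_k\|\le1$, it follows that $\|U_k\|\le\eta_k$.

We have $\delta>0$, since otherwise $M$ would have $m>d$ orthonormal columns. Thus $\sigma_p<\infty$ implies $\Theta_0\in L_p$, and so $\widetilde Z_0\in L_p$.

*Step 4: summing the inputs.* Fix $k$ and write $\Gamma_r=\Gamma(k+1,k+1-r)$. By (5),
$$\widetilde Z_{k+1}=\Gamma(k+1,0)\widetilde Z_0+\sum_{r=0}^k\Gamma_rU_{k-r}. \tag{14}$$
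The first term has norm at most $\|\widetilde Z_0\|$ and tends to zero in probability by (9). By dominated convergence, it tends to zero in $L_p$. If $\sigma_p=0$, the sum vanishes and we are done.

Otherwise put $\Lambda=\log(e+\sigma_p^{-1})\ge1$ and $\kappa=\log(1/\lambda)/(4h\bar p)$, so that $\|\Gamma_r\|_{L_p}\le Be^{-2\kappa r}$. For any $\tau>0$, separating the cases $\eta_{k-r}\le\tau$ and $\eta_{k-r}>\tau$ gives
$$\|\Gamma_rU_{k-r}\|\le\tau\|\Gamma_r\|+\frac{\eta_{k-r}\log^\beta(e+\eta_{k-r})}{\log^\beta(e+\tau)}.$$
Choose $\tau=\sigma_pe^{\kappa r}$, for which $\log(e+\tau)\ge\max\{1,\kappa r-\Lambda\}$. Then
$$
\begin{aligned}
\sum_{r=0}^k\|\Gamma_rU_{k-r}\|_{L_p}
&\le\sigma_p\sum_{r=0}^\infty\Big(Be^{-\kappa r}+\max\{1,\kappa r-\Lambda\}^{-\beta}\Big)\\
&\le\sigma_p\Big[B+1+\frac1\kappa\Big(B+\Lambda+\frac\beta{\beta-1}\Big)\Big].
\end{aligned}
$$
Here the series, whose terms are non-increasing, is bounded by its first term plus the corresponding integral. The last expression is independent of $k$ and is at most $c\,\sigma_p\Lambda$, where
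$$c=(B+1)\Big(1+\frac1\kappa\Big)+\frac{\beta}{\kappa(\beta-1)}.$$
This proves $L_p$-stability and (10). $\square$

**Remark 2.** (i) The decay per step in (9) is $\lambda^\rho$, and that in Eq. (16) of Xie and Guo (2020) is $\lambda^{\rho'}$, where
$$\rho=\frac1{2h}\min\Big\{\frac1p,\frac\mu{hK}\Big\},\qquad\rho'=\frac{\mu\nu\ell_2}{4h(1+h)^3(2+\nu\ell_2)\max\{p,2\}}.$$
Since $hK\le4(1+h)^3(1+2/(\nu\ell_2))$, we always have $\rho\ge\rho'$. Moreover, $\rho$ is the same for all $p\le q$.

(ii) The original proof displays a prefactor depending only on $N,h,p$ (Eq. (15) there). This value is not part of the statement of the theorem, and we do not reproduce it. In fact some dependence on $d$ or $\lambda$ is necessary, as the following example shows.

Take $n=2$, $a_{ij}=1/2$, $h=s=1$, zero noise and parameter, and $M=[\,I_d\ \ d^{-1/2}\mathbf 1\,]$ with $d\ge4$, so that $\delta_4=\sqrt{3/d}$. At each step, let both sensors use the same one of the first $d$ coordinate vectors as regressor, drawn uniformly and independently over time. Then (8) holds with $N=1$ and $\lambda=1-1/(4d)$.

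Let $r=\lfloor\frac12d\log d\rfloor$ and $d\to\infty$. By the coupon collector estimate, with probability tending to one some coordinate is not drawn in $r$ steps. On that event $\|\Gamma(r+1,1)\|=1$, although $\lambda^r\to0$.

The remaining results of Xie and Guo (2020) follow from (9) and (13) under their weak dependence assumption.

**Assumption 4.** For some $p\ge1$ there are positive constants $C_0,C_\Theta,C_V,C_\Omega$ such that $\|\widetilde Z_0\|_{L_{2p}}\le C_0$, $\sup_k\|\Theta_k\|_{L_{2p}}\le C_\Theta$ and, for all $k\ge0$ and $r\ge1$,
$$\Big\|\sum_{j=k}^{k+r-1}\bar L_jV_j\Big\|_{L_{2p}}\le C_V\sqrt r,\qquad\Big\|\sum_{j=k+1}^{k+r}\Omega_j\Big\|_{L_{2p}}\le C_\Omega\sqrt r.$$

The definition of weak dependence in Xie and Guo (2020) starts its sums at index 1. We read it as covering $\bar L_0V_0$ too. This term enters $\widetilde Z_1$, so no moment bound is possible without a condition on it.

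**Theorem 2.** *Under (3) and Assumptions 1–4, for all $k\ge0$,*
$$\|\widetilde Z_{k+1}\|_{L_p}\le c_1\sqrt\mu+c_2\frac\gamma{\sqrt\mu}+c_3\frac\delta{1-\delta}+c_4(1-\mu\alpha)^{k+1}. \tag{15}$$
*The constants $c_1,\dots,c_4>0$ and $\alpha\in(0,1)$ are given in the proof and are independent of $\mu$, $\gamma$ and $\delta$.*

**Proof.** Put $a=\log(1/\lambda)/(2ph^2K)$. Since $\max\{2p,q\}\le pq$, (9) gives $\|\Gamma_r\|_{L_{2p}}\le Be^{-a\mu r}$.

Let $\{f_j\}$ be a sequence whose sums $S_r=f_{k-r}+\dots+f_k$ satisfy $\|S_r\|_{L_{2p}}\le C_f\sqrt{r+1}$ for $0\le r\le k$. Since $\Gamma_r-\Gamma_{r+1}=\mu\Gamma_rG_{k-r}$, summation by parts gives
$$\sum_{r=0}^k\Gamma_rf_{k-r}=\Gamma_{k+1}S_k+\mu\sum_{r=0}^k\Gamma_rG_{k-r}S_r.$$
We have $\|G_j\|\le3$ and $\mu(r+1)\le1+\mu r\le(1+1/a)e^{a\mu r}$. By the Cauchy–Schwarz inequality,
$$\Big\|\sum_{r=0}^k\Gamma_rf_{k-r}\Big\|_{L_p}\le\frac{BC_f\sqrt{1+1/a}}{\sqrt\mu}\Big(1+3\mu\sum_{r=0}^\infty e^{-a\mu r/2}\Big)\le\frac{HC_f}{\sqrt\mu},$$
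where $H=B(4+6/a)\sqrt{1+1/a}$.

In (14), apply this to $f_j=\mu\bar L_jV_j$ with $C_f=\mu C_V$. Apply it also to $f_j=Z_{j+1}-Z_j$, for which (13) allows $C_f=2\gamma C_\Omega$. This gives the first two terms of (15), with $c_1=HC_V$ and $c_2=2HC_\Omega$.

By (13), the inputs $\mu\bar L_jR_j$ contribute at most
$$\mu\sum_{r=0}^\infty Be^{-a\mu r}\frac{\delta C_\Theta}{1-\delta}\le c_3\frac\delta{1-\delta},\qquad c_3=B(1+1/a)C_\Theta.$$
The initial error contributes at most $BC_0e^{-a\mu(k+1)}$. By convexity, $e^{-a\mu}\le1-\mu\alpha$ with $\alpha=1-e^{-a}$, so we may take $c_4=BC_0$. $\square$

Assumption 4 for any $p\ge1$ implies the same assumption for $p=1$. In the next theorem, the constants are those of Theorem 2 with $p=1$.

**Theorem 3.** *Let Assumptions 1–4 hold with $\gamma>0$, and suppose that $\mu=\gamma c_2/c_1$ and $\nu$ satisfy (3). Put $\varepsilon=3\sqrt{\gamma c_1c_2}+c_3\delta/(1-\delta)$. There is an integer $k_0$ such that, for all $k\ge k_0$ and $C>0$,*
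$$P\{\|\widehat Z_k-Z_k\|\le C\}\ge1-\varepsilon/C. \tag{16}$$
*If also $\delta_{3s}+3\delta_{4s}<2$, then on the event in (16) the solutions of (4) satisfy*
$$\max_i\|\widehat\theta_k^i-\theta_k\|\le C_sC,\qquad C_s=\frac4{\sqrt{3(1-\delta_{4s})}-\sqrt{1+\delta_{3s}}}.$$

**Proof.** For this $\mu$, the first two terms of (15) add up to $2\sqrt{\gamma c_1c_2}$. Choose $k_0\ge1$ with $c_4(1-\mu\alpha)^{k_0}\le\sqrt{\gamma c_1c_2}$. Then $\mathbb E\|\widetilde Z_k\|\le\varepsilon$ for $k\ge k_0$, and Markov's inequality gives (16). On that event, $\|M\theta_k-\widehat\zeta_k^i\|\le C$ for every $i$, so Lemma A.1 applies. $\square$

**Remark 3.** For $\xi\in(0,1)$, take $\eta=\max\{1,2\varepsilon^\xi\}$ and $C=\eta\varepsilon^{1-\xi}$. The lower bound in (16) becomes $1-\varepsilon^\xi/\eta$. This gives Theorems 3 and 4 of Xie and Guo (2020), with the constants of our Theorem 2 in place of theirs.

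## 4. Concluding remarks

We have proved the main theorem of Xie and Guo (2020) under its original assumptions, without appeal to an earlier stability theorem. Exponential stability comes from the deterministic inequality (11) and one conditional expectation per window. Sparsity and the RIP enter only in the bounds on the input and the initial error, and in the decoding. The proof of (11) uses the symmetry of $G_k$, and we have not examined whether a similar inequality holds on directed graphs.

## Appendix. Signal reconstruction

The following lemma and its proof are due to Candès et al. (2006). They are included for completeness and are used only in Theorem 3.

**Lemma A.1.** *Let $\delta_{3s}+3\delta_{4s}<2$, let $\theta$ be $s$-sparse, and let $\|M\theta-y\|\le C$. If $\widehat\theta$ minimizes $\|x\|_{\ell_1}$ subject to $\|Mx-y\|\le C$, then $\|\widehat\theta-\theta\|\le C_sC$.*

**Proof.** Put $\Delta=\widehat\theta-\theta$, and let $\Delta_Q$ agree with $\Delta$ on an index set $Q$ and vanish elsewhere. Let $Q_0$ be the support of $\theta$. Feasibility gives $\|M\Delta\|\le2C$, and $\|\widehat\theta\|_{\ell_1}\le\|\theta\|_{\ell_1}$ gives
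$$\|\Delta_{Q_0^c}\|_{\ell_1}\le\|\Delta_{Q_0}\|_{\ell_1}\le\sqrt s\,\|\Delta_{Q_0}\|.$$
Split $Q_0^c$, in decreasing order of $|\Delta_j|$, into sets $Q_1,Q_2,\dots$ of size $3s$, the last possibly smaller. Then $\|\Delta_{Q_{l+1}}\|\le\|\Delta_{Q_l}\|_{\ell_1}/\sqrt{3s}$ for $l\ge1$. With $Q=Q_0\cup Q_1$, we obtain
$$\sum_{l\ge2}\|\Delta_{Q_l}\|\le\frac{\|\Delta_{Q_0^c}\|_{\ell_1}}{\sqrt{3s}}\le\frac{\|\Delta_Q\|}{\sqrt3}.$$
It follows that $\|\Delta\|^2\le\frac43\|\Delta_Q\|^2$ and
$$2C\ge\|M\Delta_Q\|-\sum_{l\ge2}\|M\Delta_{Q_l}\|\ge\Big(\sqrt{1-\delta_{4s}}-\sqrt{(1+\delta_{3s})/3}\Big)\|\Delta_Q\|.$$
The factor in parentheses is positive by hypothesis. Combining the last two bounds proves the lemma. $\square$

## References

Anderson, B. D. O., & Johnson, C. R., Jr. (1982). Exponential convergence of adaptive identification and control algorithms. *Automatica*, 18(1), 1–13.

Candès, E. J., Romberg, J. K., & Tao, T. (2006). Stable signal recovery from incomplete and inaccurate measurements. *Communications on Pure and Applied Mathematics*, 59(8), 1207–1223.

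Chen, X., & Powell, A. M. (2012). Almost sure convergence of the Kaczmarz algorithm with random measurements. *Journal of Fourier Analysis and Applications*, 18(6), 1195–1214.

Gan, D., Chen, S., & Wang, Y. (2026). Tracking analysis of compressed-communication distributed adaptive estimation for time-varying parameters. arXiv:2610.39229.

Gan, D., & Liu, Z. (2022). Convergence of the distributed SG algorithm under cooperative excitation condition. arXiv:2203.02743.

Guo, L. (1994). Stability of recursive stochastic tracking algorithms. *SIAM Journal on Control and Optimization*, 32(5), 1195–1225.

Guo, L., & Ljung, L. (1995). Performance analysis of general tracking algorithms. *IEEE Transactions on Automatic Control*, 40(8), 1388–1402.

Sayed, A. H. (2014). Adaptive networks. *Proceedings of the IEEE*, 102(4), 460–497.

Wang, J., Li, T., & Zhang, X. (2019). Decentralized cooperative online estimation with random observation matrices, communication graphs and time delays. arXiv:1908.08245.

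Xie, S. Y., & Guo, L. (2018). Analysis of normalized least mean squares-based consensus adaptive filters under a general information condition. *SIAM Journal on Control and Optimization*, 56(5), 3404–3431.

Xie, S. Y., & Guo, L. (2020). Analysis of compressed distributed adaptive filters. *Automatica*, 112, 108707.

Xu, S., de Lamare, R. C., & Poor, H. V. (2015). Distributed compressed estimation based on compressive sensing. *IEEE Signal Processing Letters*, 22(9), 1311–1315.
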